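\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dom}{\mathrm{dom}}

\title{A Union Bound Suffices: A Short Proof of the $\alpha$-Greedy Guarantee for Independent Cascades with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial feedback, a new seed may be selected while earlier cascades are still spreading. For the independent cascade model with unit costs and exact marginal gains, Yuan and Tang showed that their $\alpha$-Greedy policy, $0<\alpha\le1$, achieves an $\alpha(1-e^{-1/\alpha})$ fraction of the adaptive optimum. Their proof adapts the theory of adaptive submodularity. We give a short, self-contained proof that uses none of this theory. The seeds of an adaptive policy obey the ordinary union bound, and an independent cascade conditioned on observed edges is again an independent cascade. These two facts yield the greedy recurrence directly. The argument also permits a weaker waiting rule under unit costs, and recovers Yuan and Tang's approximation theorems for non-uniform costs when each node is affordable on its own.
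\end{abstract}

\section{Introduction}

Influence maximization asks for a small set of seeds that starts a large cascade in a social network \citep{kempe}. Choosing all seeds in advance is fast but forgoes information. Letting each cascade finish before the next choice is slow, but it makes the greedy policy a $(1-1/e)$-approximation to the best adaptive policy in the independent cascade model \citep{golovin}.

\citet{yuan} introduced the \emph{partial-feedback model}, which lies between these extremes. Their $\alpha$-Greedy policy waits until the nodes that may yet be influenced, or already are, have average activation probability at least $\alpha$. Their main theorem gives the approximation ratio $\alpha(1-e^{-1/\alpha})$ under unit costs. The objective is not adaptive submodular, so they argue that diminishing returns hold on the nodes of activation probability zero. For this they refer to the proof of Theorem~8.1 of \citet{golovin}, which couples the distributions conditioned on two nested observations. They then invoke the standard analysis of submodular maximization to pass from single seeds to the optimal policy.

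We show that both steps can be dropped. We regard the greedy policy's observation as a change of edge probabilities, and apply a union bound to the optimal policy under the new probabilities. The union bound concerns one policy and one target node, and its proof takes a few lines. There is no diminishing-returns inequality, no coupling, and no concatenation of policies. Lemma~\ref{lem:union} and Theorem~\ref{thm:main} form the complete proof of the main theorem. The material after them gives further consequences.

\subsection{Related Work}

Two lines of work are relevant. The first concerns greedy policies with incomplete feedback. From \citet{yuan} we take the model, the policies, and the idea of treating the nodes of activation probability zero separately. We follow their arXiv text; see also \citet{tang}. The closing recurrence is the classical one of \citet{nemhauser}, in the form used by Yuan and Tang. \citet{tong} analyze greedy seeding with a fixed delay by concatenating decision trees. Their bound is expressed through a regret ratio and resembles the one in Section~\ref{sec:beta}.

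The second concerns upper bounds on adaptive policies under full feedback. \citet[Lemma~3.3]{chen} and \citet[Lemma~3]{dangelo} derive such bounds from adaptive submodularity. The union bound itself is not new in that setting: \citet[Section~2]{azevedo} use it, seed by seed, for undirected graphs. The underlying remark, that a live path to a newly influenced node avoids the observed edges, goes back to \citet{golovin}. Our contribution is to observe that this bound, applied after conditioning, suffices for the partial-feedback theorem. No result of these papers is assumed below.

\section{Network Model and Diffusion Process}

\subsection{Independent Cascade Model}

Let $G=(V,E)$ be a finite directed graph. Each edge $e$ is \emph{live} with probability $p_e\in[0,1]$ and \emph{blocked} otherwise, independently of all other edges. The random assignment of states to all edges is denoted by $\Psi$. We write $S\to v$ if a live path, possibly of length zero, leads from a node of $S$ to $v$. The expected cascade of $S$ is $I(S)=\sum_v\Pr[S\to v]$. Events of probability zero are ignored throughout.

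\subsection{The Feedback Model}

A seed becomes active when it is selected. In each time slot, the states of the edges leaving newly active nodes are revealed, and the heads of the live ones become active.

\begin{definition}[Partial and Final Realization]
A \emph{partial realization} $\psi$ assigns states to a set $\dom(\psi)$ of edges. We write $\Psi\supseteq\psi$ if $\Psi$ agrees with these states. A \emph{final realization} of $S$ records the states of exactly those edges whose tails are reachable from $S$ by live paths.
\end{definition}

For seeds $S$ and a partial realization $\psi$, put
\begin{align*}
p_v(S;\psi)&=\Pr[S\to v\mid\Psi\supseteq\psi], &
f(S|\psi)&=\sum_{v\in V}p_v(S;\psi),\\
O(S;\psi)&=\{v:p_v(S;\psi)=0\}, &
\Delta_u(S;\psi)&=f(S\cup\{u\}|\psi)-f(S|\psi).
\end{align*}

\section{Problem Formulation}

\begin{definition}[Adaptive Policy and Decision]
An \emph{adaptive policy} uses its history to determine whether to select a seed, wait for one slot, or stop. A \emph{decision} of the policy is a triple $(S,\psi,u)$ such that, in some run, it selects $u$ after selecting the list of seeds $S$ and observing $\psi$.
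\end{definition}

Selecting $u$ costs $c_u>0$. Repeating a seed is allowed, though useless, and is charged again. A policy is \emph{feasible} if its total cost is at most $B$ in every run. It \emph{influences} $v$ if one of its seeds has a live path to $v$. Let $f(\pi)$ be the expected number of nodes that $\pi$ influences, and $f(\pi|\psi)$ the same expectation given $\Psi\supseteq\psi$.

Let $\pi^*$ maximize $f$ over feasible policies. It may wait as long as it likes, so full-feedback policies are included. We consider deterministic policies, with ties broken by any fixed rule. Randomized policies are mixtures of these and cannot beat $\pi^*$.

Every decision $(S,\psi,u)$ has two properties, whatever the edge probabilities are.
\begin{itemize}
\item[(F1)] \emph{The decision is made if and only if $\Psi\supseteq\psi$.} Indeed, up to that moment the run has consulted only the edges of $\dom(\psi)$, so any realization extending $\psi$ reproduces it.
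\item[(F2)] \emph{When it is made, $S$ has a live path to the tail of every edge of $\dom(\psi)$.} Indeed, only edges leaving active nodes are revealed.
\end{itemize}

\section{$\alpha$-Greedy Adaptive Policy with Partial Feedback}

\subsection{Uniform Cost}

Here all costs equal $1$ and $B$ is a positive integer.

\subsubsection{Policy Description}

Fix $0<\alpha\le1$. Starting without seeds, the policy $\pi^\alpha$ repeats two steps $B$ times.
\begin{enumerate}
\item Wait until the current seeds $S$ and observation $\psi$ satisfy
\begin{equation}\label{eq:wait}
f(S|\psi)\ge\alpha\,|V\setminus O(S;\psi)|.
\end{equation}
\item Select a node $u$ that maximizes $\Delta_u(S;\psi)$.
\end{enumerate}
Every wait ends, because at a final realization each $p_v(S;\psi)$ is $0$ or $1$, and hence $f(S|\psi)=|V\setminus O(S;\psi)|$.

\subsubsection{Performance Analysis}

We first prove the union bound and then the main theorem.

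\begin{lemma}\label{lem:union}
Take any edge probabilities and any policy $\pi$, and let $x_u$ be the expected number of times that $\pi$ selects $u$. Then, for every node $v$,
\[
\Pr[\pi\text{ influences }v]\le\sum_{u\in V}x_u\Pr[u\to v].
\]
\end{lemma}

\begin{proof}
Suppose that $\pi$ influences $v$, and let $(S,\psi,u)$ be the first decision in the run with $u\to v$. A live path from $u$ to $v$ has no edge in $\dom(\psi)$, since otherwise (F2) would give $S\to v$. Summing over all decisions of $\pi$,
\begin{align*}
\Pr[\pi\text{ influences }v]
&\le\sum_{(S,\psi,u)}\Pr[\Psi\supseteq\psi,\text{ and }u\to v\text{ using no edge of }\dom(\psi)]\\
&\le\sum_{(S,\psi,u)}\Pr[\Psi\supseteq\psi]\,\Pr[u\to v]
=\sum_{u\in V}x_u\Pr[u\to v].
\end{align*}
The second inequality holds because the two events in the first line depend on disjoint sets of edges. The equality follows from (F1).
\end{proof}

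\begin{theorem}[Yuan and Tang]\label{thm:main}
Under unit costs, for every integer $B\ge1$ and every $0<\alpha\le1$,
\[
f(\pi^\alpha)\ge\alpha\,(1-e^{-1/\alpha})\,f(\pi^*).
\]
\end{theorem}

\begin{proof}
Fix any $S$ and $\psi$, and write $O=O(S;\psi)$. Conditioning on $\Psi\supseteq\psi$ merely resets the probabilities on $\dom(\psi)$ to $0$ or $1$. Apply Lemma~\ref{lem:union}, with these probabilities, to the unchanged policy $\pi^*$ and each $v\in O$. Counting every other node as $1$ gives
\begin{equation}\label{eq:key}
f(\pi^*|\psi)\le|V\setminus O|+\sum_u x_u\sum_{v\in O}p_v(\{u\};\psi)
\le|V\setminus O|+\sum_u x_u\,\Delta_u(S;\psi).
\end{equation}
The last step holds because adding $u$ to $S$ raises $p_v$ from $0$ to at least $p_v(\{u\};\psi)$ for $v\in O$, and lowers no other $p_v$.

Since $\sum_u x_u\le B$, the waiting rule \eqref{eq:wait} and the greedy choice show that every decision $(S,\psi,w)$ of $\pi^\alpha$ satisfies
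\[
f(\pi^*|\psi)\le f(S|\psi)/\alpha+B\,\Delta_w(S;\psi).
\]
Let $F_i$ be the expected cascade of the first $i$ seeds of $\pi^\alpha$. By (F1), the events $\Psi\supseteq\psi$ belonging to its possible $(i+1)$st decisions partition the sample space. Averaging over them,
\[
f(\pi^*)\le F_i/\alpha+B\,(F_{i+1}-F_i)\qquad(0\le i<B).
\]

Thus the nonincreasing sequence $D_i=\alpha f(\pi^*)-F_i$ satisfies $D_{i+1}\le(1-\frac1{\alpha B})D_i$. If $D_B\le0$, we are done. Otherwise every $D_i$ is positive, so $D_{i+1}\le e^{-1/(\alpha B)}D_i$ and $D_B\le e^{-1/\alpha}D_0$. This is the claim, as $F_0=0$ and $F_B=f(\pi^\alpha)$.
\end{proof}

\paragraph{Implications.}
At $\alpha=1$ we recover the full-feedback ratio $1-1/e$ of \citet{golovin}. The proof also covers $\alpha B<1$, where the estimate $(1-\frac1{\alpha B})^B\le e^{-1/\alpha}$ in the original argument can fail (take $B=2$ and $\alpha=0.1$).

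Rule \eqref{eq:wait} counts a node in full even when its activation probability is tiny. The union bound shows that this is unnecessary. The node-by-node estimate below is an elementary relative of Lemma~5 of \citet{azevedo}, which has a better dependence on $B$ for undirected graphs.

\begin{corollary}
Under unit costs, Theorem~\ref{thm:main} remains true if \eqref{eq:wait} is replaced by the weaker condition
\[
f(S|\psi)\ge\alpha\sum_{v\in V}\min\{1,\,B\,p_v(S;\psi)\}.
\]
\end{corollary}

\begin{proof}
Put $\delta_{uv}=p_v(S\cup\{u\};\psi)-p_v(S;\psi)\ge0$, so that $p_v(\{u\};\psi)\le p_v(S;\psi)+\delta_{uv}$. By Lemma~\ref{lem:union} and $\sum_u x_u\le B$,
\[
\Pr[\pi^*\text{ influences }v\mid\Psi\supseteq\psi]\le\min\{1,\,B\,p_v(S;\psi)\}+\sum_u x_u\delta_{uv}.
\]
Sum over $v$ and use the result in place of \eqref{eq:key}.
\end{proof}

\subsection{Non-Uniform Cost}

From now on the costs are positive reals with $\bar c=\max_v c_v\le B$. Write $c(S)$ for the cost of a list $S$, and put $\rho(S;\psi)=\max_u\Delta_u(S;\psi)/c_u$.

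\subsubsection{Policy Description}

Consider a waiting rule that is met at every final realization. The associated \emph{ratio-greedy} policy repeatedly waits until the rule is met and finds a node attaining $\rho(S;\psi)$. It selects this node if the remaining budget allows, and stops otherwise. The policy $\pi^\alpha$ now denotes the ratio-greedy policy with rule \eqref{eq:wait}.

Let $v^*$ maximize $I(\{v\})$. The \emph{enhanced} version $\pi_{\mathrm{enh}}$ of a policy $\pi$ tosses a fair coin, and either selects $v^*$ alone or runs $\pi$.

\subsubsection{Performance Analysis}

Inequality \eqref{eq:key} did not use unit costs. Since $\sum_u c_ux_u\le B$, it gives, for all $S$ and $\psi$,
\begin{equation}\label{eq:cost}
f(\pi^*|\psi)\le|V\setminus O(S;\psi)|+B\,\rho(S;\psi).
\end{equation}
The next lemma runs the recurrence in terms of budget spent. It is a continuous form of the virtual time used by \citet{golovin} and \citet{yuan}.

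\begin{lemma}\label{lem:cost}
Let $a,b>0$ and $g(t)=a(1-e^{-bt/(aB)})$. Let $\pi$ be a ratio-greedy policy such that
\begin{equation}\label{eq:ab}
f(\pi^*|\psi)\le f(S|\psi)/a+(B/b)\,\rho(S;\psi)
\end{equation}
whenever its waiting rule is met. Then $f(\pi)\ge g(B-\bar c)f(\pi^*)$ and $f(\pi_{\mathrm{enh}})\ge\frac12g(B)f(\pi^*)$.
\end{lemma}

\begin{proof}
Let $\pi'$ follow $\pi$ and also select the final node that does not fit. In a run of $\pi'$, let $S_i$ be the first $i$ seeds. Let $Z(c(S_i))$ be the number of nodes $v$ with $S_i\to v$, and interpolate $Z$ linearly. Then $F(t)=\mathbb E[Z(t)]$ is continuous and piecewise linear on $[0,B]$, with $F(0)=0$.

For $0\le t<B$, every run has exactly one decision $(S,\psi,u)$ with $c(S)\le t<c(S)+c_u$. Given this decision, (F1) shows that $Z(t)$ has mean at least $f(S|\psi)$ and that its right derivative has mean $\rho(S;\psi)$. Averaging \eqref{eq:ab} gives
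\[
f(\pi^*)\le F(t)/a+(B/b)\,F'_+(t).
\]
Hence $e^{bt/(aB)}(af(\pi^*)-F(t))$ is nonincreasing, so $F(t)\ge g(t)f(\pi^*)$ on $[0,B]$. The first claim follows because $\pi$ always spends more than $B-\bar c$.

For the second claim, a node influenced by $\pi'$ but not by $\pi$ is first reached at a decision with $c(S)+c_u>B$. Restrict the sum in the proof of Lemma~\ref{lem:union} to these decisions, whose probabilities add up to $1$. Summing over $v$ gives $f(\pi')-f(\pi)\le I(\{v^*\})$. Therefore
\[
2f(\pi_{\mathrm{enh}})=f(\pi)+I(\{v^*\})\ge f(\pi')\ge F(B)\ge g(B)f(\pi^*).\qedhere
\]
\end{proof}

\begin{theorem}[Yuan and Tang]
If $\bar c\le B$ and $0<\alpha\le1$, then
\[
f(\pi^\alpha)\ge\alpha\bigl(1-e^{-\frac{B-\bar c}{\alpha B}}\bigr)f(\pi^*)
\quad\text{and}\quad
f(\pi^\alpha_{\mathrm{enh}})\ge\frac{\alpha(1-e^{-1/\alpha})}{2}\,f(\pi^*).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:wait} and \eqref{eq:cost}, Lemma~\ref{lem:cost} applies with $a=\alpha$ and $b=1$.
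\end{proof}

\section{$\beta$-Greedy Adaptive Policy with Partial Feedback}\label{sec:beta}

\subsection{Policy Description}

Fix $0<\beta\le1$. Let $\Phi$ be the random final realization of the current seeds $S$. The policy $\pi^\beta$ is the ratio-greedy policy with the waiting rule
\begin{equation}\label{eq:beta}
\rho(S;\psi)\ge\beta\;\mathbb E[\rho(S;\Phi)\mid\Psi\supseteq\psi].
\end{equation}
The rule is met when $\psi$ is final, since then $\Phi=\psi$.

\subsection{Performance Analysis}

\begin{theorem}[Yuan and Tang]
If $\bar c\le B$ and $0<\beta\le1$, then
\[
f(\pi^\beta)\ge\bigl(1-e^{-\beta\frac{B-\bar c}{B}}\bigr)f(\pi^*)
\quad\text{and}\quad
f(\pi^\beta_{\mathrm{enh}})\ge\frac{1-e^{-\beta}}{2}\,f(\pi^*).
\]
\end{theorem}

\begin{proof}
For a final realization $\phi$ of $S$, inequality \eqref{eq:cost} reads $f(\pi^*|\phi)\le f(S|\phi)+B\rho(S;\phi)$. The events $\Psi\supseteq\phi$, for final $\phi$ extending the current observation $\psi$, partition the event $\Psi\supseteq\psi$. Averaging over them and using \eqref{eq:beta} gives \eqref{eq:ab} with $a=1$ and $b=\beta$. Now apply Lemma~\ref{lem:cost}.
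\end{proof}

\section{Conclusion}

In the independent cascade model, observing edges only changes their probabilities, and the union bound for adaptive seeds holds for every choice of probabilities. Together with the usual greedy recurrence, this proves Yuan and Tang's unit-cost guarantee for all $0<\alpha\le1$, without adaptive submodularity.

\end{document}
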